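# Sparsest Consistent Surrogates for Multiclass and Top-$k$ Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of storing and evaluating a kernel machine is proportional to its number of support vectors. For the binary SVM, their asymptotic fraction is at least twice the Bayes error, and Gaussian kernels can attain this value. With more labels there are many competing surrogate losses, and it has been unknown how sparse a consistent one can be. We answer this question for every discrete target loss. The optimal fraction is the least mass of a subpopulation that carries the entire Bayes risk. For multiclass classification, it is one minus the expected gap between the two largest label probabilities. No calibrated convex surrogate, in any dimension, does better on any distribution, and four standard multiclass hinge losses can need almost twice as many support vectors. We give a polyhedral surrogate, independent of the distribution, that attains the optimum.

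## 1 Introduction

A kernel machine predicts by comparing a new input with some of its training examples, the *support vectors*. The other examples can be discarded. This is a main reason to prefer the hinge loss to the logistic loss, under which every example is a support vector.

For two labels, this saving is well understood. Steinwart (2003) showed that the number of support vectors grows linearly on noisy data. Steinwart (2004) showed that the hinge loss needs a fraction of at least twice the Bayes error. He also proved equality for Gaussian kernels, under regularity conditions and sufficiently slowly vanishing regularization. Bartlett and Tewari (2007) extended these results to a family of binary margin losses, showing that sparseness is lost wherever conditional probabilities can be estimated.

For more labels, there is no agreed hinge loss. The one-versus-all loss and that of Crammer and Singer (2001) are inconsistent (Zhang, 2004; Tewari and Bartlett, 2007). Those of Lee et al. (2004) and Fathony et al. (2016) are consistent, and every discrete problem has some consistent polyhedral surrogate (Finocchiaro et al., 2022b). These results do not say how many support vectors consistency requires, or whether one surrogate can be sparsest on all distributions at once. To our knowledge, both questions have been open already for three labels.

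We settle both for every discrete target loss. Write $p_{[1]}\ge p_{[2]}\ge\cdots$ for the sorted conditional label probabilities. The optimal fractions for multiclass and top-$k$ classification are, respectively,
$$1-\mathbb E\big[p_{[1]}-p_{[2]}\big]\qquad\text{and}\qquad \mathbb E\sum_y\min\{p_y,p_{[k+1]}\}.$$
We first prove the lower bound for all calibrated convex surrogates (§3), and show that the four losses above miss it (§4). We then attain it by clipping a surrogate whose Bayes risk matches the target's (§5). For Gaussian kernels, this works for every input distribution with a density, under an explicit regularization schedule. With a vanishing random perturbation of the clipping level, it works for every universal kernel and every distribution. We close by comparing the resulting fractions (§6).

## 2 Setting

The labels are $\mathcal Y=\{1,\dots,n\}$, and $\Delta$ is the set of distributions on them. For a vector $q$, let $q_{[j]}$ be its $j$th largest entry, and for $q\ge0$ let $|q|=\sum_yq_y$. Vector inequalities are coordinatewise.

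A loss is a function $A:\mathcal A\times\mathcal Y\to\mathbb R_+$, and $A(a)$ denotes the vector $(A(a,y))_y$. We normalize all losses so that $\inf_aA(a,y)=0$ for each $y$. Subtracting these constants changes neither regrets nor kernel machines. For $q\in\mathbb R^n_+$, the *Bayes risk* and *regret* are
$$\underline A(q)=\inf_a\langle q,A(a)\rangle,\qquad \mathrm{Reg}_A(a,q)=\langle q,A(a)\rangle-\underline A(q).$$
The function $\underline A$ is nondecreasing, positively homogeneous and upper semicontinuous. It is therefore continuous, since for any $\eta>0$ all $q'\ge0$ near $q$ satisfy $q'\ge(1-\eta)q$.

### 2.1 Calibration and Embeddings

The target is a loss $\ell:\mathcal R\times\mathcal Y\to\mathbb R_+$, not identically zero. It is *discrete* if $\mathcal R$ is finite. For example, top-$k$ loss is $\ell_k(T,y)=\mathbf 1\{y\notin T\}$ on sets $T$ of size $k<n$, and $\ell_1$ is the zero-one loss.

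A *surrogate* is a loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R_+$ that is convex in its first argument. It is *polyhedral* if $L(u,y)=\max_j\{\langle a_{yj},u\rangle+b_{yj}\}$ with finitely many pieces. We call the $b_{yj}$ its *intercepts*.

**Definition 2.1.** A surrogate $L$ is *calibrated* for $\ell$ if there is a link $\psi:\mathbb R^d\to\mathcal R$ such that, for every $p\in\Delta$ and every sequence $(u_j)$,
$$\mathrm{Reg}_L(u_j,p)\to0\implies\mathrm{Reg}_\ell(\psi(u_j),p)\to0.$$

This is the standard condition for consistency (Zhang, 2004; Tewari and Bartlett, 2007). By homogeneity, it extends to all $p\in\mathbb R^n_+$.

We say a polyhedral $L$ *embeds* a discrete $\ell$ if $\underline L=\underline\ell$. Finocchiaro et al. (2022b) show that this identity characterizes their notion of embedding. They also show that every discrete loss is embedded by
$$L(u,y)=\max_{q\in\Delta}\{\langle q,u\rangle+\underline\ell(q)\}-u_y;\tag{1}$$
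see also Duchi et al. (2018). Indeed, $\langle p,L(u)\rangle\ge\underline\ell(p)$ for all $u$, and $L(-\ell(r))\le\ell(r)$ for all $r$. For top-$k$ loss, Finocchiaro et al. (2022a) evaluate (1) as
$$L_k(u,y)=\max_{1\le j\le n}\Big\{\frac{u_{[1]}+\dots+u_{[j]}}j+\Big(1-\frac kj\Big)_+\Big\}-u_y.\tag{2}$$

### 2.2 Kernel Machines and Support Vectors

Let $\mathcal X$ be a compact metric space, and let $(x_i,y_i)_{i\le m}$ be drawn independently from a distribution $P$ on $\mathcal X\times\mathcal Y$. Write $P_m$ for the empirical measure and $p(x)\in\Delta$ for the conditional label distribution. For a function $F$ on $\Delta$, write $F(P)=\mathbb E\,F(p(X))$.

Let $K$ be a continuous kernel with $K(x,x)\le1$. We assume it is *universal*, meaning its Hilbert space $\mathcal H$ is dense in $C(\mathcal X)$. Throughout, $\lambda_m\to0$ and $m\lambda_m\to\infty$. The kernel machine $f_m$ attains
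$$J_m(L)=\min_{f\in\mathcal H^d}\ \lambda_m\|f\|^2+\frac1m\sum_{i=1}^mL(f(x_i),y_i).$$
Comparison with $f=0$ gives $\|f_m\|=O(\lambda_m^{-1/2})$. Optimality is equivalent to
$$f_m=-\frac1{2m\lambda_m}\sum_{i=1}^mg_iK(x_i,\cdot)\quad\text{for some }g_i\in\partial L(f_m(x_i),y_i).\tag{3}$$

Example $i$ is a *support vector* if $g_i\ne0$, and $\mathrm{SV}_m$ is the number of such examples. Our results hold for every valid choice of the $g_i$. Universality makes kernel functions at distinct points linearly independent. So if the marginal $P_X$ has no atoms, then almost surely the $g_i$ are unique and $\mathrm{SV}_m$ is the length of the shortest kernel expansion of $f_m$.

We use two sampling lemmas, proved in §A and §B. All convergence of random quantities is in probability.

**Lemma 2.2.**

1. Let $z_1,\dots,z_m$ be i.i.d., with $z_i$ including $x_i$. If $\Phi(u,z)$ is $M$-Lipschitz in $u$ and $|\Phi(0,z)|\le c$, then
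$$\mathbb E\sup_{\|f\|\le B}\big|(P_m-P)\Phi(f(x),z)\big|\le\frac{6MB\sqrt d+c}{\sqrt m}.$$
2. For every surrogate $L$, we have $J_m(L)\to\underline L(P)$.

The second lemma concerns the following special case.

**Condition (G).** The space $\mathcal X$ lies in $\mathbb R^D$, the kernel is Gaussian with fixed bandwidth, $P_X$ has a Lebesgue density, and $\lambda_m\ge m^{-1/(2D+3)}$.

**Lemma 2.3.** Assume (G). Fix $C>0$, $b\ne0$, an integer $s\ge1$, and a bounded measurable $\varphi(x,y)$. Uniformly over $h,h_1,\dots,h_s\in\mathcal H$ of norm at most $C\lambda_m^{-1/2}$,
$$P_m\{h(x)=b\}\to0\qquad\text{and}\qquad(P_m-P)\Big[\varphi\prod_{j=1}^s\mathbf 1\{h_j(x)>b\}\Big]\to0.$$

### 2.3 Core Mass

**Definition 2.4.** A *core* of $p\in\Delta$ under a loss $A$ is a vector $0\le q\le p$ with $\underline A(q)=\underline A(p)$. The *core mass* $s_A(p)$ is the least value of $|q|$ over all cores.

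Suppose $r$ is $\ell$-optimal for $p$. For $0\le q\le p$ we have
$$\underline\ell(q)\le\langle q,\ell(r)\rangle\le\langle p,\ell(r)\rangle=\underline\ell(p).$$
Hence $q$ is a core exactly when $r$ is optimal for $q$ and $q_y=p_y$ whenever $\ell(r,y)>0$. For a discrete target, $s_\ell(p)$ is therefore the value of a linear program.

For top-$k$ loss, we may lower the $k$ largest entries to $p_{[k+1]}$ and no further. Thus
$$s_{\ell_k}(p)=\sum_y\min\{p_y,p_{[k+1]}\},\qquad s_{\ell_1}(p)=1-p_{[1]}+p_{[2]}.\tag{4}$$
With two labels, this is twice the Bayes error. For ordinal regression with loss $|r-y|$, we get $2\max\{\sum_{y<r}p_y,\sum_{y>r}p_y\}$, where $r$ is a median.

Core mass is also the rate at which clipping lowers the Bayes risk. For $t\ge0$, write $L^t(u,y)=(L(u,y)-t)_+$.

**Lemma 2.5.** For every surrogate $L$ and every $p\in\Delta$,
$$\underline{L^t}(p)=\max_{0\le q\le p}\{\underline L(q)-t|q|\}.\tag{5}$$
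Moreover, $(\underline L(p)-\underline{L^t}(p))/t$ increases to $s_L(p)$ as $t\downarrow0$.

*Proof.* We have $\langle p,L^t(u)\rangle=\max_{0\le q\le p}\{\langle q,L(u)\rangle-t|q|\}$. The expression in braces is continuous, convex in $u$ and linear in $q$, and $q$ ranges over a compact convex set. The minimax theorem gives (5). Consequently,
$$\frac{\underline L(p)-\underline{L^t}(p)}t=\min_{0\le q\le p}\Big\{|q|+\frac{\underline L(p)-\underline L(q)}t\Big\}.$$
The right side increases as $t\downarrow0$ and is at most $s_L(p)\le1$. Its minimizers $q_t$ therefore satisfy $\underline L(p)-\underline L(q_t)\le t$. Every limit point of the $q_t$ is thus a core, so the limit is at least $s_L(p)$. ∎

## 3 A Lower Bound for All Consistent Surrogates

Deleting the examples that are not support vectors leaves the optimal objective value unchanged. The support vectors must therefore carry the whole surrogate Bayes risk. Calibration then forces them to carry the whole target Bayes risk.

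**Theorem 3.1.** For every surrogate $L$ and every distribution $P$,
$$\mathrm{SV}_m/m\ge s_L(P)-o_P(1).$$
If $L$ is calibrated for $\ell$, then $s_L(p)\ge s_\ell(p)$ for all $p\in\Delta$, and hence $\mathrm{SV}_m/m\ge s_\ell(P)-o_P(1)$.

*Proof.* Let $I$ index the support vectors. For $i\notin I$, the point $f_m(x_i)$ minimizes $L(\cdot,y_i)$, so its loss is zero. By (3), $f_m$ also minimizes the objective with these terms deleted. Since $L\le L^t+t$ and $L^t\ge0$,
$$J_m(L)=\min_f\ \lambda_m\|f\|^2+\frac1m\sum_{i\in I}L(f(x_i),y_i)\ \le\ J_m(L^t)+\frac{t|I|}m.$$
For fixed $t>0$, Lemma 2.2 now gives
$$\frac{\mathrm{SV}_m}m\ge\frac{\underline L(P)-\underline{L^t}(P)}t-o_P(1).$$
The first claim follows from Lemma 2.5 and monotone convergence.

For the second, let $q$ be a core of $p$ under $L$, and choose $u_j$ with $\mathrm{Reg}_L(u_j,p)\to0$. Because $\underline L(q)=\underline L(p)$,
$$\mathrm{Reg}_L(u_j,p)=\mathrm{Reg}_L(u_j,q)+\sum_y(p_y-q_y)\,\mathrm{Reg}_L(u_j,e_y).$$
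All terms on the right are nonnegative, so each tends to zero. Put $r_j=\psi(u_j)$. Calibration gives $\langle q,\ell(r_j)\rangle\to\underline\ell(q)$, and $\ell(r_j,y)\to0$ whenever $q_y<p_y$. Therefore
$$\underline\ell(p)\le\lim_j\langle p,\ell(r_j)\rangle=\underline\ell(q),$$
and $q$ is a core under $\ell$. ∎

The theorem needs no symmetry, smoothness or growth condition on $L$, and the target need not be discrete. For the binary hinge loss, it recovers the lower bound of Steinwart (2004).

## 4 Previous Multiclass Surrogates

We now show that four standard hinge losses exceed the multiclass value in (4). For the first two, the excess can be read from the Bayes risk. The other two have the Bayes risk of $\ell_1$ up to scale, so they need a finer argument.

### 4.1 Analysis of Two Inconsistent Surrogates

The Crammer–Singer and one-versus-all losses are
$$L^{\rm CS}(u,y)=\max_{j\ne y}(1+u_j-u_y)_+,\qquad L^{\rm OvA}(u,y)=(1-u_y)_++\sum_{j\ne y}(1+u_j)_+.$$

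**Corollary 4.1.** For both losses, $\mathrm{SV}_m/m\ge\mathbb E\min\{1,2(1-p_{[1]})\}-o_P(1)$.

*Proof.* Let $\mu=\min\{1,2(1-p_{[1]})\}$. Any two entries of $L^{\rm CS}(u)$ sum to at least $2$. So either all entries are at least $1$, or one equals $1-t$ with $0<t\le1$ and the others are at least $1+t$. In both cases $\langle p,L^{\rm CS}(u)\rangle\ge\mu$. Taking $u=0$ shows $\underline{L^{\rm CS}}(q)\le|q|$, so every core has mass at least $\mu$.

Similarly, $\underline{L^{\rm OvA}}(p)=2\sum_y\min\{p_y,1-p_y\}=2\mu$ and $\underline{L^{\rm OvA}}(q)\le2|q|$. Now apply Theorem 3.1. ∎

### 4.2 Analysis of Two Consistent Surrogates

The loss of Lee et al. (2004) is $L^{\rm LLW}(u,y)=\sum_{j\ne y}(1+u_j)_+$. Its domain is the subspace $\sum_ju_j=0$, which we identify isometrically with $\mathbb R^{n-1}$. The adversarial zero-one loss of Fathony et al. (2016) is $L_1$ from (2).

**Proposition 4.2.** Assume (G), and that $p_{[1]}>p_{[2]}$ almost surely. Up to $o_P(1)$, the fraction $\mathrm{SV}_m/m$ is at least
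$$1-\mathbb E\,\frac{p_{[1]}(p_{[1]}-p_{[2]})}{1-p_{[2]}}\quad\text{for }L^{\rm LLW},\qquad1-\mathbb E\big[p_{[1]}(p_{[1]}-p_{[2]})\big]\quad\text{for }L_1.$$

The proof is in §C. All four bounds strictly exceed $s_{\ell_1}(P)$ if, with positive probability, $p_{[1]}>p_{[2]}$ and $p_{[3]}>0$.

## 5 A New Sparse Surrogate

Fix a discrete target $\ell$ and any polyhedral $L$ that embeds it, such as (1). Our surrogate is
$$L^\varepsilon(u,y)=(L(u,y)-\varepsilon)_+$$
for a fixed small $\varepsilon>0$. It is polyhedral and has the same dimension as $L$.

The same clipping turns absolute loss into the $\varepsilon$-insensitive regression loss (Vapnik, 1998), whose sparseness was studied by Steinwart and Christmann (2009). In regression, clipping generally introduces a bias. We show that for a discrete target it preserves calibration (§5.2) and attains the bound of Theorem 3.1 (§5.3).

### 5.1 Choosing the Clipping Level

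Let $\mathcal C$ be the convex hull of the vectors $\ell(r)$, and let $N=1+\dim\mathcal C$. Let $\delta$ be the smallest positive value of $\ell$. For $0\le\varepsilon<\varepsilon_0$, we use the constants
$$\varepsilon_0=\frac\delta N,\qquad\theta=\frac1N-\frac\varepsilon\delta.$$
For top-$k$ loss, we instead use
$$\varepsilon_0=\frac1{k+1},\qquad\theta=\min\Big\{\frac1{n-k+1},\ \frac1{k+1}-\varepsilon\Big\}.$$
In both cases $\theta>0$.

**Definition 5.1.** A report $r$ *rounds* $v\in\mathcal C$ if

1. $v+\theta(\ell(r')-\ell(r))\in\mathcal C$ for every $r'\in\mathcal R$, and
2. $v_y-\theta\ell(r,y)\ge\varepsilon$ whenever $\ell(r,y)>0$.

**Lemma 5.2.** Every $v\in\mathcal C$ is rounded by some report. For top-$k$ loss, any set indexing $k$ smallest entries of $v$ rounds it.

*Proof.* By Carathéodory's theorem, $v=\sum_r\pi_r\ell(r)$ for a distribution $\pi$ with at most $N$ atoms. Choose $r$ with $\pi_r\ge1/N$. Condition 1 holds because $\theta\le\pi_r$. If $\ell(r,y)>0$, then
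$$v_y-\theta\ell(r,y)\ge(\varepsilon/\delta)\,\ell(r,y)\ge\varepsilon,$$
which is condition 2.

For top-$k$ loss, $\mathcal C=\{v\in[0,1]^n:|v|=n-k\}$. Let $T$ index $k$ smallest entries of $v$. For $j\notin T$, the entries on $T\cup\{j\}$ sum to at least $1$, and $v_j$ is the largest of them. Hence $v_j\ge1/(k+1)\ge\theta+\varepsilon$. For $i\in T$, the entries on $T^c\cup\{i\}$ sum to at most $n-k$, and $v_i$ is the smallest of them. Hence $v_i\le1-\theta$. Adding $\theta(\ell_k(T')-\ell_k(T))$ preserves the sum, raises only entries in $T$, and lowers only entries outside $T$. Both conditions follow. ∎

Decoding by the heaviest atom of a mixture is also used by Cao et al. (2025). Here it shows that the limit in Lemma 2.5 is reached on a whole interval, which does not depend on $p$.

**Lemma 5.3.** For $0<\varepsilon<\varepsilon_0$ and all $p\in\Delta$,
$$\underline{L^\varepsilon}(p)=\min_{v\in\mathcal C}\sum_yp_y(v_y-\varepsilon)_+=\underline\ell(p)-\varepsilon s_\ell(p).\tag{6}$$

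*Proof.* Consider the bilinear game with payoff $\langle q,v\rangle-\varepsilon|q|$, minimized over $v\in\mathcal C$ and maximized over $0\le q\le p$. By (5) and $\underline L=\underline\ell$, its value is $\underline{L^\varepsilon}(p)$. Maximizing over $q$ first gives the first equality.

Let $(v,q)$ be a saddle point, and let $r$ round $v$. Since $v$ minimizes $\langle q,\cdot\rangle$ on $\mathcal C$, condition 1 shows that $r$ is optimal for $q$. If $\ell(r,y)>0$, condition 2 gives $v_y>\varepsilon$, so the maximizer has $q_y=p_y$. Thus
$$\underline\ell(q)=\langle q,\ell(r)\rangle=\langle p,\ell(r)\rangle\ge\underline\ell(p),$$
and $q$ is a core. The value of the game is therefore $\underline\ell(p)-\varepsilon|q|\le\underline\ell(p)-\varepsilon s_\ell(p)$. Substituting a core of least mass into (5) gives the reverse inequality. ∎

Equation (6) also holds at $\varepsilon=0$, because $\underline L=\underline\ell$.

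### 5.2 The Clipped Surrogate is Calibrated

For every $u$, the minimax theorem gives
$$\min_{v\in\mathcal C}\max_{q\in\Delta}\langle q,v-L(u)\rangle=\max_{q\in\Delta}\{\underline\ell(q)-\langle q,L(u)\rangle\}\le0.$$
So some $v\in\mathcal C$ satisfies $v\le L(u)$. Let $\psi(u)$ be the first report, in a fixed order, that rounds such a $v$. Each report qualifies on a closed set of $u$, so $\psi$ is measurable.

**Theorem 5.4.** For $0\le\varepsilon<\varepsilon_0$, all $u$ and all $p\in\Delta$,
$$\mathrm{Reg}_\ell(\psi(u),p)\le\theta^{-1}\,\mathrm{Reg}_{L^\varepsilon}(u,p).$$
For top-$k$ loss and $L=L_k$, the same bound holds for the link that selects $k$ largest entries of $u$, with any tie-breaking.

*Proof.* Let $r$ round some $v\le L(u)$, and let $r^*$ be optimal for $p$. By condition 1, the point $v'=v+\theta(\ell(r^*)-\ell(r))$ lies in $\mathcal C$. By condition 2, for every $y$,
$$\begin{aligned}(v'_y-\varepsilon)_+&\le(v_y-\theta\ell(r,y)-\varepsilon)_++\theta\ell(r^*,y)\\&=(v_y-\varepsilon)_+-\theta\ell(r,y)+\theta\ell(r^*,y).\end{aligned}$$
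Averaging over $y\sim p$, and using (6) and $v\le L(u)$, gives
$$\underline{L^\varepsilon}(p)\le\langle p,L^\varepsilon(u)\rangle-\theta\,\mathrm{Reg}_\ell(r,p).$$

For the last claim, put $w=L_k(u)$. As $w$ dominates a point of $\mathcal C$, we have $\sum_y\min\{w_y,1\}\ge n-k$. Choose $c\in(0,1]$ so that the entries $v_y=\min\{w_y,c\}$ sum to $n-k$. Then $v\in\mathcal C$ and $v\le w$. By (2), any $k$ largest entries of $u$ are $k$ smallest entries of $v$. Their index set rounds $v$ by Lemma 5.2, so the argument above applies. ∎

### 5.3 The Lower Bound is Attained

We allow example $i$ its own clipping level $\varepsilon_i$, so that its loss is $(L(u,y_i)-\varepsilon_i)_+$.

**Theorem 5.5.** Let $0<\varepsilon<\varepsilon_0$, and suppose one of the following holds.

**(a)** Condition (G) holds, $\varepsilon$ is not an intercept of $L$, and $\varepsilon_i=\varepsilon$ for all $i$.

**(b)** The universal kernel and $P$ are arbitrary. The $\varepsilon_i$ are i.i.d. uniform on $[\varepsilon-\eta_m,\varepsilon+\eta_m]$ and independent of the data, where $\eta_m\to0$ and $m\lambda_m\eta_m^2\to\infty$.

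Then $\mathrm{SV}_m/m\to s_\ell(P)$, and the target risk of $\psi\circ f_m$ tends to $\underline\ell(P)$.

The proof first finds the total dual weight by varying the clipping level, in the spirit of the $\nu$-property of Schölkopf et al. (2000). It then shows that almost all dual weights are $0$ or $1$.

*Proof.* Put $\eta_m=0$ in case (a), and take $m$ large enough that $\eta_m<\varepsilon$. Define
$$V_m(t)=\min_f\ \lambda_m\|f\|^2+\frac1m\sum_i\big(L(f(x_i),y_i)-\varepsilon_i-t\big)_+.$$
If $0<\varepsilon+t<\varepsilon_0$, then $|V_m(t)-J_m(L^{\varepsilon+t})|\le\eta_m$. Lemmas 2.2 and 5.3 give
$$V_m(t)\to\underline\ell(P)-(\varepsilon+t)s_\ell(P).\tag{7}$$
The loss $L^\varepsilon$ is Lipschitz and $\|f_m\|=O(\lambda_m^{-1/2})$. By Lemma 2.2(1), the $L^\varepsilon$-risk of $f_m$ is at most $V_m(0)+o_P(1)$, so it tends to $\underline{L^\varepsilon}(P)$. Theorem 5.4 then gives convergence of the target risk.

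Next, write $z_i=L(f_m(x_i),y_i)-\varepsilon_i$. The subgradients in (3) have the form $g_i=\beta_i\gamma_i$, with $\gamma_i\in\partial L(f_m(x_i),y_i)$ and $\beta_i\in[0,1]$. Here $\beta_i=1$ if $z_i>0$, and $\beta_i=0$ if $z_i<0$. By (3), $f_m$ minimizes
$$\lambda_m\|f\|^2+\frac1m\sum_i\beta_i\big(L(f(x_i),y_i)-\varepsilon_i\big),$$
with minimum value $V_m(0)$. Let $\bar\beta=\frac1m\sum_i\beta_i$. Since $z_+\ge\beta_iz$ for all real $z$, we get $V_m(t)\ge V_m(0)-t\bar\beta$ for all $t$. For a fixed small $t>0$, it follows that
$$\frac{V_m(0)-V_m(t)}t\le\bar\beta\le\frac{V_m(-t)-V_m(0)}t.$$
By (7), $\bar\beta\to s_\ell(P)$.

If $\beta_i>0$, then $L(f_m(x_i),y_i)\ge\varepsilon_i>0$, so $\gamma_i\ne0$. With $Z_m=\#\{i:z_i=0\}$, we therefore have
$$\bar\beta\le\mathrm{SV}_m/m\le\bar\beta+Z_m/m.$$
It remains to show that $Z_m/m\to0$.

*Case (a).* If $z_i=0$, then $\langle a_{yj},f_m(x_i)\rangle=\varepsilon-b_{yj}\ne0$ for one of the finitely many pieces of $L$. Apply Lemma 2.3 to each function $\langle a_{yj},f_m\rangle\in\mathcal H$.

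*Case (b).* Let $\phi(z)=(1-|z|/\tau)_+$, so that $Z_m\le\sum_i\phi(z_i)$. For any fixed $f$, integration over $\varepsilon_i$ gives
$$\mathbb E\,\phi\big(L(f(x_i),y_i)-\varepsilon_i\big)\le\frac{\tau}{2\eta_m}.$$
As $\phi$ is $\tau^{-1}$-Lipschitz, Lemma 2.2(1) yields
$$\mathbb E\,\frac{Z_m}m\le\frac\tau{2\eta_m}+O\Big(\frac1{\tau\sqrt{m\lambda_m}}+\frac1{\sqrt m}\Big).$$
With $\tau^2=\eta_m/\sqrt{m\lambda_m}$, the right side tends to zero. ∎

The intercepts of (2) are $0$ or at least $1/(k+1)$. Combining Theorems 3.1, 5.4 and 5.5 with (4) gives the following.

**Corollary 5.6.** Let $1\le k<n$ and $0<\varepsilon<1/(k+1)$. The surrogate $(L_k-\varepsilon)_+$ is calibrated for top-$k$ loss under the argmax link. Under (G), its fraction of support vectors tends to $\mathbb E\sum_y\min\{p_y,p_{[k+1]}\}$. No calibrated convex surrogate has a smaller asymptotic fraction.

Any other embedding can be clipped in the same way. For example, $|u-y|$ on $\mathbb R$ embeds the ordinal loss $|r-y|$. Under (G), support vector regression with small $\varepsilon$ is therefore a sparsest consistent machine for ordinal regression, even among surrogates of higher dimension.

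## 6 Numerical Comparison

Table 1 evaluates our formulas for multiclass classification when the sorted conditional probabilities do not depend on $x$.

| Sorted probabilities | $L^{\rm CS}$, $L^{\rm OvA}$ | $L^{\rm LLW}$ | $L_1$ | $(L_1-\varepsilon)_+$ |
|---|---|---|---|---|
| $0.9,\ 0.1$ | $\ge0.20$ | $\ge0.20$ | $\ge0.28$ | $0.20$ |
| $0.6$ and four of $0.1$ | $\ge0.80$ | $\ge0.66$ | $\ge0.70$ | $0.50$ |
| $0.5$ and ten of $0.05$ | $1$ | $\ge0.76$ | $\ge0.77$ | $0.55$ |
| $0.9$ and ten of $0.01$ | $\ge0.20$ | $\ge0.19$ | $\ge0.19$ | $0.11$ |

*Table 1: Asymptotic fractions of support vectors under (G). The last column is an exact limit.*

The gain is large when label noise is spread over many labels. Suppose the mode has probability $1-\rho$ and the other labels are equally likely. The optimal fraction is then $\rho n/(n-1)$, while each loss in §4 needs at least $2\rho-\rho^2$. For small $\rho$ and large $n$, the ratio of these values approaches two.

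## 7 Discussion

The number of support vectors that consistency requires is determined by the Bayes risk of the target. Matching that Bayes risk does not suffice to reach it, as §4.2 shows. Clipping charges a small price for each unit of dual weight, which selects a core of least mass. For a discrete target, the price can be fixed in advance without losing calibration.

Our lower bound concerns exact minimizers of a convex regularized objective. It does not apply to nonconvex losses (Collobert et al., 2006) or to methods that sparsify a trained machine (Cotter et al., 2013).

We leave two questions open. The first is whether a fixed surrogate attains Theorem 3.1 for every target with infinitely many reports, such as partial estimation of the label probabilities. The second is whether the restriction on $\lambda_m$ in (G) can be weakened to $m\lambda_m\to\infty$.

## A Proof of Lemma 2.2

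*Part 1.* Maurer (2016) shows that, for $M$-Lipschitz functions $\Phi_i$ and independent uniform signs $\sigma_i,\sigma_{ij}$,
$$\mathbb E\sup_f\sum_i\sigma_i\Phi_i(f(x_i))\le\sqrt2M\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).$$
On the ball $\|f\|\le B$, the last expectation is at most $B\sqrt{dm}$, by Cauchy–Schwarz and $K(x,x)\le1$.

Apply symmetrization to $\pm(\Phi(u,z)-\Phi(0,z))$. Each of the two one-sided suprema is nonnegative and has expectation at most $2\sqrt2MB\sqrt{d/m}$. The term $\Phi(0,z)$ contributes at most $c/\sqrt m$. Adding these bounds proves part 1.

*Part 2, upper bound.* Fix $\eta>0$. By continuity of $\underline L$ and compactness of $\Delta$, some finite set of reports contains an $\eta$-optimal report for every $p$. So some bounded measurable function has risk at most $\underline L(P)+\eta$.

Approximate this function in $L^1(P_X)$ by a continuous function with the same coordinate bounds, and then uniformly by $f\in\mathcal H^d$. Since $L$ is Lipschitz on bounded sets, we can make the risk of $f$ at most $\underline L(P)+2\eta$. The law of large numbers and $\lambda_m\to0$ give $J_m(L)\le\underline L(P)+2\eta+o_P(1)$.

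*Part 2, lower bound.* If $L$ is Lipschitz, part 1 with $B=O(\lambda_m^{-1/2})$ gives $J_m(L)\ge\underline L(P)-o_P(1)$. For general $L$, set
$$L_{(M)}(u,y)=\inf_v\{L(v,y)+M\|u-v\|\}.$$
This loss is convex, $M$-Lipschitz, nondecreasing in $M$, and lies between $0$ and $L$. Hence $J_m(L)\ge\underline{L_{(M)}}(P)-o_P(1)$.

Fix $p$. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Evaluating at zero gives affine functions $\alpha_y\le L(\cdot,y)$, for $y$ with $p_y>0$, such that $\sum_yp_y\alpha_y\equiv\underline L(p)$. Once $M$ exceeds the norms of their slopes, $L_{(M)}(\cdot,y)\ge\alpha_y$, and so $\underline{L_{(M)}}(p)=\underline L(p)$. Monotone convergence gives $\underline{L_{(M)}}(P)\to\underline L(P)$, completing the proof. ∎

## B Proof of Lemma 2.3

Rescale so that $K(x,x')=e^{-\|x-x'\|^2/2}$, and let $\mathcal X\subseteq Q=[-R,R]^D$ with $R\ge1$. Each $h\in\mathcal H$ extends with the same norm to the Gaussian space on $\mathbb R^D$. Put $B=C\lambda_m^{-1/2}$, so that $1\le B\le m$ for large $m$. Constants below may depend on $C,b,R,D$.

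We use two published results.

* **Minimum modulus** (Levin, 1980, Chapter I, Theorem 11). Let $F$ be holomorphic on $|z|\le2e\rho$ with $F(0)=1$, and let $0<\kappa<3e/2$. On $|z|\le\rho$, outside discs whose radii sum to at most $4\kappa\rho$,
$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\kappa}\Big)\log\max_{|w|\le2e\rho}|F(w)|.$$
* **Covering numbers** (Zhou, 2002). For $B/\tau\ge2$, the radius-$B$ ball of the Gaussian space has a $\tau$-net in $C(Q)$ of size $\exp(O(\log^{D+1}(B/\tau)))$. We may take the net inside the ball.

*Step 1: a function in the ball is rarely close to $b$.* Let $\|h\|\le B$, and restrict $h$ to a line parallel to the first axis. The restriction $\tilde h$ lies in the one-dimensional Gaussian space and has norm at most $B$. Thus
$$\tilde h(z)=e^{-z^2/2}\sum_jc_j\frac{z^j}{\sqrt{j!}}\qquad\text{with }\sum_jc_j^2\le B^2.$$
This function is entire, and Cauchy–Schwarz gives $|\tilde h(z)|\le Be^{(\operatorname{Im}z)^2}$. The Fourier transform of $e^{-t^2/2}$ is at most $\sqrt{2\pi}$, so also $\int_{\mathbb R}\tilde h^2\le3B^2$.

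With $T=R+12B^2/b^2$, there is therefore some $t_0\in[0,T]$ with $|\tilde h(t_0)|\le|b|/2$. Apply the minimum modulus bound with
$$F(z)=\frac{\tilde h(t_0+z)-b}{\tilde h(t_0)-b},\qquad\rho=2T,\qquad\kappa=\frac1{mT}.$$
The logarithm of the maximum is $O(B^4)$. Hence $|\tilde h-b|>\tau$ on $[-R,R]$, outside a set of length at most $16/m$, where
$$\tau=\exp(-C'B^4\log m)$$
for a constant $C'$. By Fubini's theorem, the set $E_h=\{x\in Q:|h(x)-b|\le\tau\}$ has Lebesgue measure $O(1/m)$. Since $P_X$ has a density, $\sup_hP_X(E_h)\to0$.

*Step 2: uniformity.* Take a $\tau$-net of the ball. By (G), the logarithm of its size is
$$O\big((B^4\log m)^{D+1}\big)=O\big(m^{(2D+2)/(2D+3)}\log^{D+1}m\big)=o(m).$$
Hoeffding's inequality and a union bound give $\max_{h'}P_m(E_{h'})\to0$ over the net. They also give the second claim of the lemma for all $s$-tuples from the net.

For any $h$ in the ball, choose a net point $h'$ within distance $\tau$. Outside $E_{h'}$, the function $h-b$ is nonzero and has the sign of $h'-b$. The sets $E_{h'}$ have uniformly vanishing mass under both $P$ and $P_m$, so both claims hold on the whole ball. ∎

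## C Additional Derivations for $L^{\rm LLW}$ and $L_1$

We prove Proposition 4.2. Write $f=f_m$, with coordinates $f_1,\dots,f_n$. Let $a=a(x)$ be the most likely label, and let $a'=a'(x)$ be a measurable choice of second most likely label. Expectations are over a fresh example, with $f$ held fixed. We apply Lemma 2.3 separately on each of the finitely many sets where $(a,a')$ is constant.

### C.1 Two Common Steps

Call example $i$ *good* if $a(x_i)$ is the unique maximizer of $f(x_i)$. For either loss, an example that is not good satisfies
$$\mathrm{Reg}_L(f(x_i),p(x_i))\ge\frac{p_{[1]}(x_i)-p_{[2]}(x_i)}n.$$
For $L_1$, this is Theorem 5.4 with $\varepsilon=0$. For $L^{\rm LLW}$, observe that
$$\langle p,L^{\rm LLW}(u)\rangle=\sum_j(1-p_j)(1+u_j)_+\ge n(1-p_a)+\sum_j(p_a-p_j)(1+u_j)_+.$$
The value $n(1-p_a)$ is attained at $u=ne_a-\mathbf 1$. Any maximizer $j\ne a$ has $u_j\ge0$, so the regret is at least $p_a-p_j$.

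By Lemma 2.2, the expected regret of $f$ tends to zero. Part 1 of that lemma, applied to $\Phi(u,x)=\mathrm{Reg}_L(u,p(x))$, gives the same for the average regret over the sample. Since $p_{[1]}>p_{[2]}$ almost surely, all but $o_P(m)$ examples are good.

Next, for fixed $\varphi\in\mathcal H^d$, equation (3) gives
$$\frac1m\sum_i\langle g_i,\varphi(x_i)\rangle=-2\lambda_m\langle f,\varphi\rangle\to0.$$
The $g_i$ are bounded and $\mathcal H$ is dense in $L^1(P_X)$. By the law of large numbers, the left side therefore tends to zero for every bounded measurable $\varphi$. Taking $\varphi=\omega\cdot(e_a-e_{a'})$ for a bounded measurable $\omega$, we obtain
$$\frac1m\sum_i\omega(x_i)(g_{i,a}-g_{i,a'})\to0.\tag{8}$$

### C.2 The Bound for $L^{\rm LLW}$

Let $W(x)=\mathbf 1\{f_{a'}(x)>-1\}$. Good examples have $f_a(x_i)>0$. By Lemma 2.3, only $o_P(m)$ examples have $f_{a'}(x_i)=-1$. For all other good examples,
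$$g_{i,a}-g_{i,a'}=\mathbf 1\{y_i\ne a\}-\mathbf 1\{y_i\ne a'\}W(x_i),$$
since projection onto the sum-zero subspace preserves coordinate differences. Use (8) with $\omega=p_a/(1-p_{a'})\le1$, and then Lemma 2.3, to get
$$\mathbb E[p_aW]\to\mathbb E\,\frac{p_a(1-p_a)}{1-p_{a'}}.$$
A good example that is not a support vector has zero loss, so $y_i=a$ and $W(x_i)=0$. By Lemma 2.3 again,
$$1-\frac{\mathrm{SV}_m}m\le\mathbb E[p_a(1-W)]+o_P(1)=\mathbb E\,\frac{p_a(p_a-p_{a'})}{1-p_{a'}}+o_P(1).$$

### C.3 The Bound for $L_1$

By (1), $g_i=q_i-e_{y_i}$, where $q_i$ maximizes $\langle q,f(x_i)\rangle+1-q_{[1]}$ over $\Delta$. For a good example, $q_{i,a}\ge q_{i,a'}$, as otherwise swapping these entries would increase the objective.

Now let $W(x)=\mathbf 1\{f_a(x)-f_j(x)>1\text{ for all }j\ne a\}$. The inequality
$$\langle q,u\rangle+1-q_{[1]}\le u_a-\sum_{j\ne a}q_j(u_a-u_j-1)$$
shows that $q_i=e_a$ whenever $W(x_i)=1$. Good examples therefore satisfy $q_{i,a}-q_{i,a'}\ge W(x_i)$. Use (8) with $\omega=p_a$, and then Lemma 2.3, to get
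$$\mathbb E[p_aW]\le\mathbb E[p_a(p_a-p_{a'})]+o_P(1).$$

Taking $q=(e_y+e_j)/2$ in (1) shows that $L_1(u,y)=0$ requires $u_y-u_j\ge1$ for every $j\ne y$. So a good example that is not a support vector has $y_i=a$. It also has $W(x_i)=1$, unless it is one of the $o_P(m)$ examples at which some $f_a-f_j$ equals $1$. A last use of Lemma 2.3 gives
$$1-\frac{\mathrm{SV}_m}m\le\mathbb E[p_aW]+o_P(1)\le\mathbb E[p_a(p_a-p_{a'})]+o_P(1).\qquad∎$$
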